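# An Elementary Proof of Duality for Wasserstein-Robust Counterfactuals

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the duality theorem of Gu and Russell (2023) for bounds on counterfactuals. The proof minimizes a quadratic penalty over an explicit compact set and reads the result off the first-order condition. It uses no theorem about random sets and no separation or duality theorem. One clause of the original statement, dual attainment, is false. We prove every other clause under the original assumptions, and replace that one by a necessary and sufficient condition. The accompanying sharpness theorems also fail as stated, and we prove corrected versions. For the Wasserstein bounds we use a second elementary argument, which removes constraint violations by successive changes on small events.

Keywords: Counterfactuals, Duality, Partial Identification, Penalty Methods

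## 1 Introduction

When a structural model leaves the distribution of its latent variables unspecified, bounding a counterfactual requires optimizing over random vectors. Gu and Russell (2023), henceforth GR, replace this search with a concave problem in finitely many multipliers. Their main result, Theorem 2.1, states that a primal problem over the Aumann expectation of a random set has a solution, identifies its Fenchel dual, and asserts that the two values agree. Their Theorems 2.2 and 2.3 apply this to the identified set, without and with a Wasserstein constraint.

This paper proves the main result from one inequality. Let $(a,b)$ stand for the means of the objective and the moment functions, and let $g$ be the dual objective. If $(a_n,b_n)$ minimizes $a+\frac n2|b|^2$ over a suitable compact convex set of attainable means, then
$$a_n+n|b_n|^2\le g(nb_n).$$
When $g$ is bounded above, this forces $b_n\to0$. Any limit point is then feasible, with value at most $\sup g$. Existence of a solution and absence of a duality gap follow together.

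The theorem cannot be proved exactly as printed, because it also claims that the dual supremum is attained. We give a one-dimensional counterexample, and the same inequality shows exactly when attainment holds. A second example shows that the dual bounds can be wider than the identified set. They are always sharp for its moment closure, and they are sharp for the identified set itself under a closedness condition or a Slater condition.

Finally, we treat the Wasserstein bounds, where the baseline latent vector need not be discrete. The argument there is separate and is not needed for the main theorem.

### 1.1 Relevant Literature

The model and the dual formulas are due to GR, who build on Ekeland et al. (2010) and Beresteanu et al. (2011). Our comments concern their version of July 21, 2023. Galichon and Henry (2026) cite a 2024 version, which we have not seen. That criteria of this kind characterize a moment closure is known from Schennach (2014) and Li (2026), whose term we borrow. Zhang et al. (2022) give a short duality proof for Wasserstein-robust optimization, and our Example 2 resembles the one in their Remark 3.

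Our tools have classical sources. Obtaining multipliers from a quadratic penalty is the method of McShane (1973); see Bertsekas et al. (2006) for convex programs. The attainment criterion is the stability condition of Gale (1967). The Wasserstein argument reproves, in the form we need, the convexity and compactness theorems of Lyapunov (1940) and Aumann (1965). Other proofs of Lyapunov's theorem include Lindenstrauss (1966), Artstein (1990), and Mazzola and Nguyen (2018). Passing to faces and selecting lexicographically are standard in that subject (e.g. Olech (1966)). Our correction step combines the needle variations of optimal control with the linear convergence of the Frank–Wolfe method at interior points (Guélat and Marcotte (1986)). We do not know of an earlier use of this combination.

## 2 Methodology

### 2.1 Main Assumptions and Examples

The researcher observes $W=(Y,Z)$. The latent vector and the counterfactual outcome are collected in $v=(u,y^\star)$. Throughout, $|\cdot|$ is the Euclidean norm.

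**Assumption 2.1.** *The space $(\Omega,\mathfrak F,\mathbb P)$ is non-atomic, and $W$ takes values in a countable set $\mathcal Y\times\mathcal Z\subset\mathbb R^{d_y}\times\mathbb R^{d_z}$. For each $w$ and $\theta\in\Theta$, the set $\mathcal U(w,\theta)\subset\mathcal U\subset\mathbb R^{d_u}$ is nonempty, and $m(w,u,\theta)\in\mathbb R^{d_m}$ is continuous in $u$.*

**Assumption 2.2.** *The sets $\mathcal Y^\star(z,u,\theta)\subset\mathcal Y$ are nonempty, and $\varphi(y^\star,z,u,\theta)\in\mathbb R$ is continuous in $(y^\star,u)$.*

We suppress $\theta$ when it is fixed. For $w=(y,z)$, write
$$f(w,v):=\big(\varphi(y^\star,z,u,\theta),\,m(w,u,\theta)\big),\qquad S_w:=\{v:u\in\mathcal U(w,\theta),\ y^\star\in\mathcal Y^\star(z,u,\theta)\}.$$

**Assumption 2.3.** *For each $\theta$, the envelope $R_w:=\sup_{v\in\mathcal U\times\mathcal Y}|f(w,v)|$ satisfies $\mathbb E R_W<\infty$.*

Each assumption is implied by the one with the same number in GR. Call a random vector $V$ *admissible* if $V\in S_W$ almost surely.

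**Definition 2.1.** *Let $\Phi(\theta)$ be the set of $a\in\mathbb R$ such that $\mathbb Ef(W,V)=(a,0)$ for some admissible $V$. Let $\Phi^\circ(\theta)$ be the set of $a$ such that $\mathbb Ef(W,V_n)\to(a,0)$ for some admissible sequence. The identified set is $\Phi^*:=\bigcup_\theta\Phi(\theta)$, its moment closure is $\Phi^\circ:=\bigcup_\theta\Phi^\circ(\theta)$, and $\Theta^*:=\{\theta:\Phi(\theta)\ne\varnothing\}$.*

The next two examples satisfy GR's Assumptions 2.1–2.3 in full.

**Example 1** (No Optimal Multiplier). Let $W$ be constant and $\Theta$ a singleton. Take $\mathcal U=\mathcal U(w,\theta)=[-1,1]$, $\mathcal Y=\{0,1\}$, $\mathcal Y^\star(z,u,\theta)=\{\mathbb 1\{u\ge0\}\}$, $m=u^2$ and $\varphi=u$. The moment condition forces $U=0$, so $\Phi^*=\{0\}$.

**Example 2** (Threshold Crossing). Keep the same model, but take $\varphi=y^\star$, as in GR's Remark 2.4. Again $U=0$, so $\Phi^*=\{1\}$.

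### 2.2 Identification Results

Fix $\theta$, put $p_w:=\mathbb P(W=w)$, and discard the values with $p_w=0$. GR describe the model by the compact sets
$$\mathcal X_w:=\operatorname{cl}\Big\{\big(f(w,v),\ \mathbb 1\{u\notin\mathcal U(w,\theta)\},\ \mathbb 1\{y^\star\notin\mathcal Y^\star(z,u,\theta)\}\big):v\in\mathcal U\times\mathcal Y\Big\}.$$
A *selection* of a random set is a random vector that lies in it almost surely. The Aumann expectation $\mathbf E\mathcal X$ is the set of means of selections of $\mathcal X_W$. With $\inf\varnothing=+\infty$, the primal problem is
$$P(\theta):=\inf\{a:(a,0,0,0)\in\mathbf E\mathcal X\}.\tag{2.1}$$

#### Step 1: A Compact Set of Means

Let $K_w:=\operatorname{cl}f(w,S_w)$, which is nonempty and compact. The dual objective is
$$g(\lambda):=\mathbb E\inf_{v\in S_W}\{\varphi+\langle\lambda,m\rangle\}=\sum_wp_w\min_{(a,b)\in K_w}\{a+\langle\lambda,b\rangle\}.\tag{2.2}$$
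It is finite, and Lipschitz with constant $\mathbb ER_W$. In place of $\mathbf E\mathcal X$, we work with
$$C:=\Big\{\sum_wp_wx_w:\ x_w\in\operatorname{conv}K_w\text{ for all }w\Big\}.$$

**Lemma 2.1.** *Under Assumptions 2.1–2.3:*

*(i) $C$ is nonempty, convex and compact.*

*(ii) Each $(a,b)\in C$ is the mean of a countably valued selection of $K_W$. In particular, $(a,b,0,0)\in\mathbf E\mathcal X$.*

*(iii) For each $\lambda$, we have $g(\lambda)\le a+\langle\lambda,b\rangle$ whenever $(a,b,0,0)\in\mathbf E\mathcal X$, with equality at some $(a,b)\in C$.*

#### Step 2: Penalizing the Moments

The dual problem is
$$D(\theta):=\sup_{\lambda\in\mathbb R^{d_m}}g(\lambda).\tag{2.3}$$
Minimizing $a+\frac n2|b|^2$ over $C$ yields the main result.

**Theorem 2.1.** *Suppose Assumptions 2.1–2.3 hold, and let $\theta\in\Theta$.*

*(i) If (2.1) is feasible, as it is for every $\theta\in\Theta^*$, then its infimum is finite and attained.*

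*(ii) The Fenchel dual of (2.1), maximized over the multipliers of the two indicator coordinates, is (2.3).*

*(iii) $P(\theta)=D(\theta)$.*

*(iv) If (2.1) is feasible, the supremum in (2.3) is attained if and only if there is an $L\in[0,\infty)$ such that $a\ge P(\theta)-L|b|$ for all $(a,b,0,0)\in\mathbf E\mathcal X$.*

Parts (i)–(iii) contain all of GR's Theorem 2.1 except the claim that the supremum is always attained.

**Example 1** (Cont'd). Here $P(\theta)=D(\theta)=0$. But $g(\lambda)=\min_{|u|\le1}(u+\lambda u^2)<0$ for every $\lambda$, as a small negative $u$ shows. The supremum is not attained.

Now define
$$\varphi_{\ell b}:=\inf_{\theta\in\Theta}D(\theta),\qquad\varphi_{ub}:=\sup_{\theta\in\Theta}\ \inf_\lambda\ \mathbb E\sup_{v\in S_W}\{\varphi+\langle\lambda,m\rangle\}.$$
Intervals are understood as subsets of $\mathbb R$.

**Theorem 2.2.** *Under Assumptions 2.1–2.3, $\overline{\operatorname{conv}}(\Phi^\circ)=[\varphi_{\ell b},\varphi_{ub}]$. If $f(w,S_w)$ is closed for all $w$ and $\theta$, then also $\overline{\operatorname{conv}}(\Phi^*)=[\varphi_{\ell b},\varphi_{ub}]$.*

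Since $\Phi^*\subset\Phi^\circ$, the bounds are always valid. The closedness condition holds when the sets $S_w$ are compact. GR's Theorem 2.2 asserts the second equality without any such condition.

**Example 2** (Cont'd). Letting $u\uparrow0$ gives $g(\lambda)\le0$ for all $\lambda$, and $g(0)=0$. So $\varphi_{\ell b}=0$, although $\Phi^*=\{1\}$.

### 2.3 Robustness to a Baseline Distribution

As in GR, the baseline is a fixed random vector $U'$ on $\Omega$. The next assumption follows from their Assumptions 2.4 and S.2.1.

**Assumption 2.4.** *The constants $r\in[1,\infty)$ and $\rho\ge0$ are given, and $\mathbb E\sup_{u\in\mathcal U}\|u-U'\|_r^r<\infty$.*

Put $c(v):=\|u-U'\|_r^r-\rho^r$. Define $\Phi_\rho(\theta)$ and $\Phi_\rho^*$ by adding the requirement $\mathbb Ec(V)\le0$ to Definition 2.1. Define $\Phi_\rho^\circ(\theta)$ and $\Phi^\circ_\rho$ by adding $\limsup_n\mathbb Ec(V_n)\le0$. The dual bounds are
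$$\varphi^\rho_{\ell b}:=\inf_{\theta\in\Theta} D_\rho(\theta),\qquad D_\rho(\theta):=\sup_{\mu\ge0,\,\lambda}\mathbb E\inf_{v\in S_W}\{\varphi+\mu c+\langle\lambda,m\rangle\},$$
$$\varphi^\rho_{ub}:=\sup_{\theta\in\Theta}\ \inf_{\mu\le0,\,\lambda}\mathbb E\sup_{v\in S_W}\{\varphi+\mu c+\langle\lambda,m\rangle\}.$$

**Theorem 2.3.** *Under Assumptions 2.1–2.4, $\overline{\operatorname{conv}}(\Phi_\rho^\circ)=[\varphi^\rho_{\ell b},\varphi^\rho_{ub}]$. This interval also equals $\overline{\operatorname{conv}}(\Phi_\rho^*)$ if each $\theta$ with $D_\rho(\theta)<\infty$ satisfies at least one of the following:*

*(C) Every $S_w$ is compact.*

*(S) $\mathbb E\inf_{v\in S_W}\{\mu c+\langle\lambda,m\rangle\}<0$ for all $(\mu,\lambda)\ne0$ with $\mu\ge0$.*

GR's Theorem 2.3 imposes neither condition, but they cannot simply be dropped. In Example 2 with $U'=0$ and any $\rho\geq0$, letting $u\uparrow0$ gives $\varphi^\rho_{\ell b}=0$, while $\Phi^*_\rho=\{1\}$.

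**Remark 2.1.** Condition (S) is a Slater condition. Without moment restrictions, it says that some admissible $V$ satisfies the Wasserstein constraint strictly. The proof also applies with $c\equiv-1$, which gives a Slater version of Theorem 2.2.

### 2.4 Comparison to Gu and Russell (2023)

The two proofs of Theorem 2.1 use the following ingredients.

| Task | GR | This paper |
|---|---|---|
| Measurability | Three lemmas and a selection theorem | Countably many choices |
| Convexity | Convexity of the Aumann expectation (Lyapunov) | $C$ is convex by definition; events are split |
| Compactness | Closedness of the Aumann expectation | A diagonal subsequence |
| Dual objective | Interchange theorem for support functions | Termwise minimization of a series |
| Duality | Infimal convolution, Attouch–Brezis, Fenchel's theorem | One first-order condition |

The shortest earlier route known to us is indicated in GR's Remark 2.5. It replaces the last row by a duality theorem of Bertsekas (2009), but keeps the first four. The argument of Zhang et al. (2022) uses biconjugation and an interchangeability principle. It treats a single transport constraint of positive radius, so it does not cover moment equalities or primal attainment.

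The two counterexamples trace to specific steps in GR. Their proof of dual attainment identifies the line $\mathbb R\times\{0\}$ with its interior, which is empty. Their Proposition 2.1 passes from arbitrarily accurate approximation of a selection by latent vectors to exact representation, which fails in Example 2.

## 3 Conclusion

With countably supported observables, GR's duality follows from splitting events and differentiating a quadratic. Their dual bounds, including the Wasserstein bounds, are valid under their assumptions and are sharp for the moment closure. Existence of optimal multipliers and sharpness for the identified set require more, and we have given conditions for both.

---

# Supplementary Material

## S.1 Background Material

Beyond dominated convergence and the Borel–Cantelli lemma, we quote two facts.

- The convex hull of a compact subset of $\mathbb R^k$ is compact (Rockafellar (1970), Theorem 17.2).
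- Under a finite non-atomic measure, any event can be split into finitely many events whose measures are in any prescribed proportions (Sierpiński (1922)).

**Definition S.1.1** (Fenchel Dual). *The Fenchel dual of $\inf_x\{\psi_1(x)+\psi_2(x)\}$ is $\sup_q\{-\psi_1^*(q)-\psi_2^*(-q)\}$, where $\psi^*(q):=\sup_x\{\langle q,x\rangle-\psi(x)\}$.*

The remaining definitions are used only for Theorem 2.3.

**Definition S.1.2** (Integrable Compact Set, Face). *An integrable compact set $K$ assigns to almost every $\omega$ a nonempty compact subset of $\mathbb R^k$, such that $h_K(q):=\min_{x\in K}\langle q,x\rangle$ is measurable for each $q$, and $\max_{x\in K}|x|\le R$ for some integrable $R$. Its face in direction $q$ is $K^q:=\{x\in K:\langle q,x\rangle=h_K(q)\}$.*

**Definition S.1.3** (Sign Cone). *A sign cone is a product $Q=Q_1\times\dots\times Q_k$ in which each factor is $\{0\}$, $\mathbb R_+$ or $\mathbb R$. The projection $\pi_Q(x)$ has $i$th coordinate $0$, $\max(x_i,0)$ or $x_i$, respectively.*

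Thus $\pi_Q(x)=0$ means that $x_i$ is unrestricted, nonpositive or zero, respectively. Checking each coordinate gives
$$\langle\pi_Q(x),x\rangle\ge0,\qquad|\pi_Q(x+\Delta)|\le|\pi_Q(x)+\Delta|.\tag{S.1.1}$$

**Definition S.1.4** (Pasting). *A family of random vectors is closed under pasting if it contains $\sum_n\mathbb 1_{B_n}X_n$ whenever the $X_n$ are members and $(B_n)$ is a countable measurable partition of $\Omega$.*

## S.2 Proofs

### S.2.1 Proofs of the Results in the Main Text

*Proof of Lemma 2.1.* (i) Convexity and nonemptiness are immediate. Given a sequence in $C$, pass to a diagonal subsequence along which each $x_w$ converges in the compact set $\operatorname{conv}K_w$. Since $|x_w|\le R_w$, the sums converge to a point of $C$.

(ii) Write each $x_w$ as a finite convex combination of points of $K_w$. Split $\{W=w\}$ in proportion to the weights, and let $X$ equal the corresponding point on each piece. Then $\mathbb EX=\sum_wp_wx_w$, and $(X,0,0)$ is a selection of $\mathcal X_W$.

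(iii) The indicator coordinates take only the values $0$ and $1$, so $(x,0,0)\in\mathcal X_w$ if and only if $x\in K_w$. A selection of $\mathcal X_W$ with mean $(a,b,0,0)$ therefore has the form $(X,0,0)$ with $X\in K_W$ almost surely. The inequality now follows from (2.2). Choosing a minimizer $x_w$ in each term of (2.2) gives equality. ∎

*Proof of Theorem 2.1.* If $\theta\in\Theta^*$, an admissible $V$ satisfying the moment conditions gives the selection $(f(W,V),0,0)$, so (2.1) is feasible. Lemma 2.1(iii) with $b=0$ gives $-\infty<D\le P$. If $D=\infty$, then (2.1) is infeasible and $P=D$.

Suppose $D<\infty$. Let $(a_n,b_n)$ minimize $a+\frac n2|b|^2$ over $C$, and put $\lambda_n:=nb_n$. Differentiating along the segment from $(a_n,b_n)$ to any $(a,b)\in C$ gives
$$a_n+\langle\lambda_n,b_n\rangle\le a+\langle\lambda_n,b\rangle.$$
By Lemma 2.1(iii), the right side equals $g(\lambda_n)$ at some point of $C$. Hence
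$$a_n+n|b_n|^2\le g(\lambda_n)\le D.\tag{S.2.1}$$
The $a_n$ are bounded, so $b_n\to0$, and a subsequence of $(a_n,b_n)$ converges to some $(a^*,0)\in C$ with $a^*\le D$. This point is feasible by Lemma 2.1(ii). Thus $P\le a^*\le D\le P$, which proves (i) and (iii).

For (iv), if $g(\lambda)=D$, then $L=|\lambda|$ works by Lemma 2.1(iii). Conversely, given $L$, (S.2.1) yields $n|b_n|^2\le D-a_n\le L|b_n|$, so $|\lambda_n|\le L$. Along a further subsequence $\lambda_n\to\lambda$, and then $g(\lambda)\ge a^*=D$.

It remains to compute the Fenchel dual. Let $\psi_1$ equal $a$ at points $(a,0,0,0)$, let $\psi_2$ equal $0$ on $\mathbf E\mathcal X$, and let both be $+\infty$ elsewhere. Then (2.1) minimizes $\psi_1+\psi_2$, and $\psi_1^*(q)$ is $0$ if $q_1=1$ and $+\infty$ otherwise. So the Fenchel dual maximizes, over $q=(1,\lambda,\sigma,\tau)$,
$$G(\lambda,\sigma,\tau):=\inf_{x\in\mathbf E\mathcal X}\langle q,x\rangle=\sum_wp_w\min_{x\in\mathcal X_w}\langle q,x\rangle,$$
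where equality follows by choosing a minimizer for each $w$. This is GR's problem (2.8).

Since $K_w\times\{(0,0)\}\subset\mathcal X_w$, we have $G(\lambda,\sigma,\tau)\le g(\lambda)$. Every other point of $\mathcal X_w$ has an indicator coordinate equal to $1$. So for $\sigma=\tau=n$, the $w$th minimum equals the one in (2.2) once $n\ge2|(1,\lambda)|R_w$. For all $n\geq 0$ it is at most $|(1,\lambda)|R_w$ in absolute value. Dominated convergence gives $G(\lambda,n,n)\to g(\lambda)$, which proves (ii). ∎

*Proof of Theorem 2.2.* Applying Lemma 2.1(iii) along admissible sequences gives $D(\theta)\le\inf\Phi^\circ(\theta)\le\inf\Phi(\theta)$.

If $D(\theta)<\infty$, the previous proof shows that $(D(\theta),0)\in C$. This point is the mean of a countably valued selection $X$ of $K_W$. On each event $\{W=w,X=x\}$ of positive probability, set $V_n$ equal to some $v\in S_w$ with $|f(w,v)-x|\le1/n$. This shows that $D(\theta)\in\Phi^\circ(\theta)$. If the sets $f(w,S_w)$ are closed, we can take $f(w,v)=x$, so $D(\theta)\in\Phi(\theta)$.

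Taking the infimum over $\theta$ gives the lower endpoints. Replacing $(\varphi,\lambda)$ by $(-\varphi,-\lambda)$ gives the upper endpoints. ∎

*Proof of Theorem 2.3.* Fix $\theta$ and write $D=D_\rho(\theta)$. Evaluating the inner infimum at admissible vectors gives $-\infty<D\le\inf\Phi^\circ_\rho(\theta)\le\inf\Phi_\rho(\theta)$. To prove equality we may assume $D<\infty$. Define
$$F(v):=(\varphi,\,c,\,m,\,\arctan v),\qquad K:=\operatorname{cl}F(S_W),\qquad Q:=\mathbb R_+^2\times\mathbb R^{d_m}\times\{0\}^{d_u+d_y}.$$
The arctangent acts coordinatewise and records $v$ in bounded form.

Choose a dense sequence $(v_j(w))_j$ in each $S_w$. By continuity, the points $F(v_j(W))$ are dense in $K$. Thus $h_K(q)$ is a countable infimum of random variables, and $K$ is an integrable compact set by Assumptions 2.3 and 2.4. Given a selection $X$ of $K$ and $\varepsilon>0$, taking the first suitable $j$ at each $\omega$ gives an admissible $V$ with
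$$|F(V)-X|<\varepsilon\quad\text{almost surely.}\tag{S.2.2}$$

Next,
$$\mathbb Eh_K(q)\le q_1D\qquad\text{for all }q\in Q.\tag{S.2.3}$$
For $q_1=1$ this holds by the definition of $D$. It extends to $q_1>0$ by homogeneity, and to $q_1=0$ because $\mathbb Eh_K$ is Lipschitz. Lemma S.2.3, applied to $K-(D,0,\dots,0)$, now gives a selection $X=(X_\varphi,X_c,X_m,X_v)$ of $K$ with
$$\mathbb EX_\varphi\le D,\qquad\mathbb EX_c\le0,\qquad\mathbb EX_m=0.$$
By (S.2.2), $\mathbb EX_\varphi\in\Phi_\rho^\circ(\theta)$. Hence $D=\inf\Phi_\rho^\circ(\theta)$.

Under (C), $K=F(S_W)$. Then $V:=\tan X_v$ is admissible and $F(V)=X$, so $D=\inf\Phi_\rho(\theta)$.

Under (S), fix $\eta>0$. The family of vectors $F(V)-(D+\eta,0,\dots,0)$, with $V$ admissible, is closed under pasting. For nonzero $q\in Q$ we have $\mathbb Eh_K(q)<q_1(D+\eta)$, by (S.2.3) if $q_1>0$ and by (S) if $q_1=0$. The face $K^q$ has a selection by Lemma S.2.1. Approximating it as in (S.2.2) gives a member of the family whose mean has negative inner product with $q$. Lemma S.2.2 then gives an admissible $V$ with $\mathbb E\varphi\le D+\eta$, $\mathbb Ec\le0$ and $\mathbb Em=0$. Since $\eta$ is arbitrary, $D=\inf\Phi_\rho(\theta)$.

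Taking the infimum over $\theta$ gives the lower endpoints. For the upper endpoints, change the signs of $\varphi$, $\mu$ and $\lambda$. The condition $D<\infty$ is equivalent to $\Phi^\circ_\rho(\theta)\neq\varnothing$, so it is unaffected by this change. ∎

### S.2.2 Proofs of Supporting Results

**Lemma S.2.1.** *Let $K$ be an integrable compact set with bound $R$. For all $p$ and $q$, the sequence $h_K(p+nq)-nh_K(q)$ is bounded in absolute value by $R|p|$ and converges to $h_{K^q}(p)$. Moreover, $K^q$ is an integrable compact set and has a selection.*

*Proof.* Fix $\omega$, and let $x_n$ minimize $\langle p+nq,\cdot\rangle$ on $K$. Comparison with the points of $K^q$ gives
$$\langle p,x_n\rangle\le\langle p,x_n\rangle+n\big(\langle q,x_n\rangle-h_K(q)\big)\le h_{K^q}(p).$$
The middle expression is the $n$th term, so the bound follows. The display also forces $\langle q,x_n\rangle\to h_K(q)$. Every limit point of $(x_n)$ therefore lies in $K^q$, and $\liminf_n\langle p,x_n\rangle\ge h_{K^q}(p)$. This proves convergence, and hence measurability of $h_{K^q}(p)$.

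Starting from $K^q$, take faces successively in the $k$ coordinate directions. The result is an integrable compact set consisting of a single point. Its coordinates are values of $h$, so they are measurable. ∎

**Lemma S.2.2.** *Let $Q$ be a sign cone. Let $\mathcal S$ be a nonempty family of random vectors, closed under pasting and bounded in norm by an integrable $R$. Suppose that for each nonzero $q\in Q$, some $X\in\mathcal S$ has $\langle q,\mathbb EX\rangle<0$. Then some $X\in\mathcal S$ has $\pi_Q(\mathbb EX)=0$.*

*Proof.* After enlarging $R$ and rescaling, assume $R>0$ and $\mathbb ER=1$. The probability measure $\nu(B):=\mathbb E[R\mathbb 1_B]$ has the same null sets as $\mathbb P$, so it is non-atomic.

The open sets $\{q:\langle q,\mathbb EX\rangle<-\delta\}$, for $X\in\mathcal S$ and $\delta\in(0,1]$, cover the unit vectors of $Q$. By compactness, there is a single $\delta\in(0,1]$ such that each $q\in Q$ admits an $X'\in\mathcal S$ with $\langle q,\mathbb EX'\rangle\le-\delta|q|$.

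Take $X\in\mathcal S$ with violation $e:=\pi_Q(\mathbb EX)\ne0$, and choose such an $X'$ for $q=e$. Since $\delta|e|\le1$, there is an integer $N$ with $4\le N\delta|e|\le5$. Split $\Omega$ into $N$ events of $\nu$-measure $1/N$. By (S.1.1), $\langle e,\mathbb E(X'-X)\rangle\le-\delta|e|$. So for one of these events $B$, the vector $\Delta:=\mathbb E[(X'-X)\mathbb 1_B]$ satisfies
$$\langle e,\Delta\rangle\le-\delta|e|/N,\qquad|\Delta|\le2/N.$$
Replace $X$ by $X'$ on $B$. By (S.1.1), the new violation $e'$ satisfies
$$|e'|^2\le|e+\Delta|^2\le|e|^2-\frac{2\delta|e|}N+\frac4{N^2}\le|e|^2-\frac{\delta|e|}N\le\Big(1-\frac{\delta^2}5\Big)|e|^2.$$
Also $\nu(B)=1/N\le|e|$.

Repeat this step, stopping if the violation reaches zero. If it never does, the violations decay geometrically, so the measures of the modified events are summable. By the Borel–Cantelli lemma, almost every $\omega$ is modified only finitely often. Partitioning $\Omega$ by the time of the last modification shows that the iterates converge almost surely to a member $X_\infty$ of $\mathcal S$. Dominated convergence gives $\pi_Q(\mathbb EX_\infty)=0$. ∎

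**Lemma S.2.3.** *Let $K$ be an integrable compact set and $Q$ a sign cone. If $\mathbb Eh_K(q)\le0$ for all $q\in Q$, then $K$ has a selection $X$ with $\pi_Q(\mathbb EX)=0$.*

*Proof.* We use induction on the number of factors of $Q$ other than $\{0\}$. By Lemma S.2.1, for every $q$ there is a selection of $K$ with $\langle q,\mathbb EX\rangle=\mathbb Eh_K(q)$. If $\mathbb Eh_K(q)<0$ for all nonzero $q\in Q$, apply Lemma S.2.2 to the family of all selections. This covers the base case $Q=\{0\}$.

Otherwise, choose $q\in Q$ and an index $j$ with $\mathbb Eh_K(q)=0$ and $q_j\ne0$. Define $Q'$ by setting $Q'_j=\{0\}$, $Q'_i=\mathbb R$ for the other indices with $q_i\ne0$, and $Q'_i=Q_i$ when $q_i=0$. This cone has one fewer nontrivial factor. For $p\in Q'$ we have $p+nq\in Q$ for all large $n$. Lemma S.2.1 and dominated convergence give
$$\mathbb Eh_{K^q}(p)=\lim_n\mathbb Eh_K(p+nq)\le0.$$
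By induction, $K^q$ has a selection $X$ with $\pi_{Q'}(\mathbb EX)=0$. In particular, $q_i\mathbb EX_i=0$ for all $i\ne j$. Since $\langle q,\mathbb EX\rangle=\mathbb Eh_K(q)=0$, we also have $\mathbb EX_j=0$. Therefore $\pi_Q(\mathbb EX)=0$. ∎
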